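# Real-time Staffing under Taylor's Law: Optimal Safety Levels with Short Notice and Fixed-length Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When arrivals at rate $\lambda$ obey Taylor's law with parameter $\alpha\in(0,1)$, the known static staffing rule calls for a safety level of order $\lambda^{(1+\alpha)/2}$. We determine how much of it a manager can avoid by reacting to the traffic. Arrivals are doubly stochastic Poisson with an unobserved, stationary, linearly mean-reverting intensity. Service times have a finite mean and a directly Riemann integrable density. Servers are called in with a short notice $\tau$ and then work a shift of fixed length. For large $\lambda$, we prove that the least long-run cost of idleness, waiting and overtime, over all non-anticipating first-come-first-served policies, has order
$$\sqrt{\lambda\tau}+\lambda^{(1+\alpha)/2}\tau^{3/2}+\lambda^\alpha .$$
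An explicit rule attains this order, and it attains the optimal constant whenever the last term is negligible. The last term comes from a resonance between random demand and the shift length, and perfect foresight does not remove it. A square-root cost is therefore attainable if and only if $\alpha\le1/2$ and $\tau=O(\lambda^{-\alpha/3})$. With zero notice, answering every call immediately takes $\Theta(\lambda^\alpha)$ spare servers, compared with $\Theta(\log^{3/2}\lambda)$ under Poisson arrivals.

## 1. Introduction

A service system with Poisson arrivals needs about $\sqrt\lambda$ servers beyond its nominal load (Halfin and Whitt 1981, Borst et al. 2004). Real arrivals are more variable. Hong, Huang, Zhang and Zhang (2023) document that the variance of call counts grows like the mean raised to the power $1+\alpha$, a relation known as Taylor's law. They model it with a generalized Cox–Ingersoll–Ross (CIR) intensity and derive a safety level of order $\lambda^{(1+\alpha)/2}$.

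Their staffing levels do not respond to realized demand. Yet the extra variability comes from an intensity that moves gradually, so part of it can be predicted. Hong et al. name dynamic adjustment of staffing levels and schedules as a possible use of their model, and they leave it open.

Such adjustment meets three obstacles. The intensity is hidden, a server needs notice before starting, and a server who starts must be kept for a whole shift. We ask three questions.

1. *How small can the cost of variability be under these constraints?*
2. *Which rule achieves it?*
3. *When does real-time staffing bring back the square-root law?*

### 1.1. Main Contributions

First, we answer all three questions for short notice and large $\lambda$ (Theorem 1). The optimal cost has order $v+\lambda^\alpha$, where
$$v^2=2\lambda\tau+\sigma\lambda^{1+\alpha/2}\tau^2+\tfrac13\sigma^2\lambda^{1+\alpha}\tau^3 \tag{1}$$
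and $\sigma$ is the volatility parameter of the intensity. When $v\gg\lambda^\alpha$, the cost is asymptotically an explicit multiple of $v$. That multiple does not depend on the service distribution, the mean-reversion speed or the shift length. The theorem concerns the finite-server queue itself. It covers the generalized CIR model and several jump models for every $\alpha\in(0,1)$.

Second, we identify the cost of shifts. It is proportional to the variance-to-mean ratio $\lambda^\alpha$, whereas the static safety level is proportional to the standard deviation. The lower bound holds even for a manager who knows the future (Proposition 1). For delay-free service we also find the exact order under Poisson arrivals, through a connection with planar matching (Theorem 2).

Third, we show that Taylor's law and temporal correlation do not always determine the answer once shifts are removed (Theorem 3). Formula (1) then still governs continuous intensities, and jump intensities with $\alpha<2/3$. For $\alpha>2/3$, two arrival processes with identical means and covariances can have optimal costs that differ by a power of $\lambda$.

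### 1.2. Literature Review

**Staffing under Over-dispersion.** Bassamboo et al. (2010), Sun and Liu (2021), Heemskerk et al. (2022) and Hong et al. (2023) set staffing levels in advance. Hu et al. (2025) allow a second staffing decision after information about a random arrival rate is revealed, and they quantify the resulting reduction in cost. Theirs is the closest asymptotic analysis that we know. Yang and Shen (2026) treat two-stage problems by simulation optimization. In our problem the rate keeps changing, decisions are made continuously, and each shift constrains later decisions.

**Forecasting and Scheduling.** Whitt (1999) proposes staffing at a normal quantile of a short-term forecast of the number in system, and our target has that form. Gans et al. (2015) combine forecast updates with stochastic programming. Graves (1999) obtains a lead-time variance that is cubic, like (1), in an inventory model with exponential smoothing. Covering a known requirement by shifts is a classical problem (Veinott and Wagner 1962). We know of no earlier result giving the optimal order under shifts, notice and a hidden intensity.

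**Methods.** Linear filters for doubly stochastic Poisson processes are developed in Grandell (1976). Bounding a filtering error through mutual information is an idea of Zakai and Ziv (1972). Our comparison with the infinite-server queue uses the convolution identity of Reed (2009). The exponent $3/2$ for Poisson arrivals rests on the matching bounds of Shor (1986), Rhee and Talagrand (1988), and Leighton and Shor (1989).

Section 2 sets up the model. Section 3 gives the rule and the main theorem. Section 4 separates the effects of notice and shifts, and Section 5 concludes. Proofs are in the Supplemental Material.

## 2. A Queueing Model with Real-time Staffing

### 2.1. Arrivals and Services

Fix $\alpha\in(0,1)$ and $\kappa,\sigma>0$. For each $\lambda$, the arrival process $A$ is Poisson conditional on a nonnegative stationary intensity $\{X(t):t\in\mathbb R\}$.

**Assumption 1.** The intensity satisfies
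$$dX(t)=\kappa(\lambda-X(t))\,dt+dM(t),\qquad d\langle M\rangle_t=\sigma^2\lambda^{1+\alpha}\Gamma(t)\,dt,$$
where $M$ has martingale increments in the filtration of $X$. The process $\Gamma$ is stationary with mean one, $\mathbb E|\Gamma-1|\to0$ as $\lambda\to\infty$, and each moment of $\Gamma$ is bounded uniformly in $\lambda$. The jumps of $M$ are bounded by a constant times $\lambda^\alpha$.

All such models have $\mathsf{Cov}(X(0),X(t))=\sigma^2\lambda^{1+\alpha}e^{-\kappa|t|}/(2\kappa)$. They therefore share the Taylor's law and the correlation decay of Hong et al. (2023).

**Example 1 (Generalized CIR).** The model of Hong et al. has $dM=\sigma\sqrt{\lambda^\alpha X}\,dW$ for a Brownian motion $W$. Here $M$ is continuous and $\Gamma=X/\lambda$.

**Example 2 (Shot Noise).** Let $X$ decay at rate $\kappa$ and jump by $j=\sigma^2\lambda^\alpha/\kappa$ at Poisson rate $\kappa\lambda/j$. Here $\Gamma=1$.

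**Assumption 2.** Service times are i.i.d. and independent of $(X,A)$. Their distribution $F$ does not depend on $\lambda$ and has finite mean $1/\mu$. Its density $f$ is directly Riemann integrable, that is, continuous almost everywhere with $\sum_j\sup_{[j,j+1]}f<\infty$.

This includes log-normal and phase-type distributions. Write $\bar F=1-F$ and $R=\lambda/\mu$.

### 2.2. Policies and Costs

Control begins at time zero. Earlier customers were served without delay. Let $H(t)$ be the number of shifts started in $[0,t]$, with $H=0$ at negative times. Every shift has a fixed length $L>0$, so the staffing level is
$$n(t)=H(t)-H(t-L).$$

Let $q(t)$ be the number waiting, $B(t)$ the number in service, and $Q=B+q$. Services begin in order of arrival and are never interrupted. A service may begin only when $B<n$, and the manager may postpone it. Calls can be handed between servers at the end of a shift, so $(B-n)^+$ servers are on overtime.

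The manager observes all past arrivals and departures, but not $X$. A *policy with notice* $\tau\ge0$ chooses $H(t)$ from the observations up to time $t-\tau$. It decides on service starts from the observations up to the present. Independent randomization is allowed.

For fixed $c_I,c_W>0$, the cost of a policy is
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big[c_I(n-B)^++c_W\,q+c_W(B-n)^+\big]\,dt .$$
In a stable system the mean number of idle servers is the safety level, meaning the mean number of servers present in excess of $R$. Let $J^*$ be the infimum of $J$ over all policies. Put
$$\varepsilon=\frac{c_I}{c_I+c_W},\qquad \beta=\Phi^{-1}(1-\varepsilon),\qquad \gamma=(c_I+c_W)\varphi(\beta),$$
where $\Phi$ and $\varphi$ are the standard normal distribution function and density.

## 3. Real-time Safety Rules

### 3.1. The Rule

The rule has three parts.

*Estimate the intensity* by exponential smoothing. Let $m$ be the stationary solution of
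$$dm=\kappa(\lambda-m)\,dt+K\,(dA-m\,dt),\qquad K=\sqrt{\kappa^2+\sigma^2\lambda^\alpha}-\kappa .$$

*Set a target.* Let $g(x)=\int_0^x\bar F(x-u)e^{-\kappa u}du$ and $F_\tau(u)=F(u+\tau)-F(u)$. Forecast the net inflow during $(t,t+\tau]$ by
$$Z(t)=\lambda\int_0^\tau\bar F(u)\,du+g(\tau)\big(m(t)-\lambda\big)-\int_{(-\infty,t]}F_\tau(t-u)\,dA(u).$$
With $v$ as in (1), the target is
$$y(t+\tau)=\lfloor Q(t)+Z(t)+\beta v\rfloor+1. \tag{2}$$
A waiting customer enters service whenever $B<y$. Any servers in excess of the target stand by.

*Start a shift only when the target requires it:*
$$H(t)=\max\Big\{0,\ \sup_{0\le u\le t}\big[y(u)+H(u-L)\big]\Big\}. \tag{3}$$

This policy has notice $\tau$ and keeps $n\ge y$. We call it the *real-time safety rule* and denote its cost by $J^{\mathsf{RT}}$.

### 3.2. Asymptotic Optimality

**Theorem 1.** *Suppose Assumptions 1–2 hold. There are constants $0<c\le C<\infty$ with the following property. For every $\eta>0$ there are $\lambda_0<\infty$ and $\tau_0>0$ such that*
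$$\max\{(1-\eta)\gamma v,\ c\lambda^\alpha\}\ \le\ J^*\ \le\ J^{\mathsf{RT}}\ \le\ (1+\eta)\gamma v+C\lambda^\alpha$$
*for all $\lambda\ge\lambda_0$ and $0\le\tau\le\tau_0$. In particular, $J^*\sim J^{\mathsf{RT}}\sim\gamma v$ if $\lambda\to\infty$, $\tau\to0$ and $v/\lambda^\alpha\to\infty$.*

The three terms in (1) have separate sources. The first is the Poisson noise in arrivals and departures during the notice period. The second is the error in estimating the present intensity. The third is the movement of the intensity during the notice period.

The term $\lambda^\alpha$ has the following intuition. A complete shift has zero Fourier coefficient at frequency $2\pi/L$. Over a horizon $T$, the staffing level thus has a coefficient of size $O(\lambda)$ at that frequency, all of it from boundary effects. The coefficient of demand grows like $\sqrt{\lambda^{1+\alpha}T}$. A mismatch of order $\lambda$ must therefore be paid about once every $\lambda^{1-\alpha}$ time units.

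**Remark 1.** In the regime of the last sentence of Theorem 1, the rule also meets a delay target. The long-run fraction of time at which an arrival would wait tends to $\varepsilon$. This follows from (EC.7) and Lemma EC.2.

### 3.3. Real-time Trichotomy

The middle term of (1) is at most a constant times the sum of the other two. Theorem 1 therefore gives the three regimes of Table 1. The Poisson-dominated regime exists only when $\alpha\le2/5$.

**Table 1. Order of the optimal cost for short notice.**

| Regime | Notice | $J^*$ |
|---|---|---|
| Shift-dominated | $\tau\le\min\{\lambda^{2\alpha-1},\lambda^{-(1-\alpha)/3}\}$ | $\lambda^\alpha$ |
| Poisson-dominated | $\lambda^{2\alpha-1}\le\tau\le\lambda^{-\alpha/2}$ | $\sqrt{\lambda\tau}$ |
| Intensity-dominated | $\tau\ge\max\{\lambda^{-\alpha/2},\lambda^{-(1-\alpha)/3}\}$ | $\lambda^{(1+\alpha)/2}\tau^{3/2}$ |

The optimal cost is nondecreasing in $\tau$. Any fixed positive notice therefore costs at least a constant times $\lambda^{(1+\alpha)/2}$. Together with Theorem 1, this answers our third question.

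**Corollary 1.** *Under Assumptions 1–2, $J^*=O(\sqrt\lambda)$ as $\lambda\to\infty$ if and only if $\alpha\le1/2$ and $\tau=O(\lambda^{-\alpha/3})$.*

## 4. Notice versus Shifts

### 4.1. Shifts without Notice

Better forecasts cannot remove the term $\lambda^\alpha$, and neither can a menu of commensurate shift lengths.

**Proposition 1.** *Under Assumptions 1–2, $J\ge c\lambda^\alpha$ for a constant $c>0$ and all large $\lambda$. This remains true if the manager knows all future arrivals and service times, serves customers in any order, and may use shifts whose lengths are arbitrary integer multiples of $L$.*

Whitt (1999) considers the goal of answering every call immediately. Let $Q_\infty$ be the number in the stationary infinite-server system. The goal is met without overtime exactly when $n(t)\ge Q_\infty(t)$ for all $t\ge0$. Let $R+s^*$ be the least long-run mean staffing that achieves this with shifts of length $L$ and $\tau=0$.

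**Theorem 2.** *Suppose Assumption 2 holds, and let $\lambda\to\infty$.*

*(i) Under Assumption 1, $s^*=\Theta(\lambda^\alpha)$.*

*(ii) Under Poisson arrivals, $s^*=\Theta(\log^{3/2}\lambda)$.*

### 4.2. Notice without Shifts

Now let $n(t)$ be any nonnegative integer chosen at time $t-\tau$, and let $J^\circ$ be the optimal cost.

**Theorem 3.** *Suppose Assumptions 1–2 hold, and let $\lambda\to\infty$, $\tau\to0$ and $\lambda\tau\to\infty$.*

*(i) If $M$ is continuous or $\alpha<2/3$, then $J^\circ\sim\gamma v$. The rule $n=y^+$, with $y$ as in (2), attains this cost.*

*(ii) For the shot-noise model with $\alpha>2/3$ and $\tau=\lambda^{-1/3}$, we have $J^\circ=O(\lambda^{1/3})$, whereas $v\asymp\lambda^{\alpha/2}$.*

The threshold compares the jump size $\lambda^\alpha$ with the estimation error $\lambda^{1/2+\alpha/4}$. Above it, individual jumps stand out from the noise. By Theorem 1, the cost of shifts masks this difference.

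## 5. Conclusion

Reacting to traffic can lower the exponent of the cost imposed by Taylor's law from $(1+\alpha)/2$ to $\alpha$. Fixed-length shifts prevent any further reduction. Between these limits the cost is set by the notice, and exponential smoothing with a normal safety margin is asymptotically optimal.

We have not identified the constant in front of $\lambda^\alpha$, or the optimal constant when the notice is comparable to a service time. Time-of-day effects and abandonment are also outside our model.

---

# Supplemental Material

## EC.1. Proof Outline and Notation

We first show that the error in forecasting $Q_\infty$ is approximately normal with variance $v^2$, conditionally on all available information (Lemmas EC.1–EC.2). Waiting adds a term that changes little during the notice period (Lemma EC.3). These facts give the cost $\gamma v$. We then bound the additional staff needed to cover the target by shifts (Lemmas EC.4–EC.5).

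It suffices to work along an arbitrary sequence with $\lambda\to\infty$ and $\tau\to0$, and we may pass to subsequences. Put
$$b=\lambda^{(1+\alpha)/2},\qquad r=v+\lambda^\alpha .$$
In the proof of Theorem 3(i) we take $r=v$ instead. In both cases $r\to\infty$. Note that $K\sim\sigma\lambda^{\alpha/2}$. Constants $c,C$ do not depend on $\lambda$, $\tau$ or $T$. Write $\mathsf{Av}_TY=T^{-1}\int_0^T\mathbb EY(t)\,dt$. Convolution kernels vanish at negative arguments.

Customer $i$ arrives at $t_i$, starts service at $s_i$, and has service time $S_i$. Thus
$$Q_\infty(t)=\#\{i:t_i\le t<t_i+S_i\},\qquad D(t):=Q(t)-Q_\infty(t)=\#\{i:t_i+S_i\le t<s_i+S_i\}.$$
Both $q$ and $D$ vanish at negative times.

Let $\mathscr F_t$ be the history of $(X,A)$. Let $\mathscr G_t$ be generated by the randomization, the arrivals up to $t$, and the times $t_i+S_i\le t$ with their labels. A customer who has left by time $t$ has $t_i+S_i\le t$. Hence everything the manager has seen by time $t$ is $\mathscr G_t$-measurable.

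For $\rho\ge\kappa$ define $O_\rho(t)=\int_{-\infty}^te^{-\rho(t-u)}dM(u)$, so that $X-\lambda=O_\kappa$. For deterministic $\phi$ and $p\ge2$, the Burkholder–Rosenthal inequality gives
$$\Big\|\int\phi\,dM\Big\|_p\le C_p\big(b\|\phi\|_2+\lambda^\alpha\|\phi\|_\infty\big),\qquad \Big\|\sup_{0\le t\le1/\rho}|O_\rho(t)|\Big\|_p\le C_p\big(b\rho^{-1/2}+\lambda^\alpha\big). \tag{EC.1}$$
In particular $\|X(0)-\lambda\|_p\le C_pb$. Taking $p$ large shows that $\|\sup_{[0,T]}X\|_4\le C\lambda$ when $T=O(\lambda)$.

Given $X$, the arrivals and the infinite-server departures are each Poisson, with intensities $X$ and $f*X$. For either counting process $N$, Doob's inequality gives
$$\mathbb E\sup_{u\le\delta}|N(0,u]-\lambda u|\le C\big(\sqrt{\lambda\delta}+b\delta\big). \tag{EC.2}$$

Finally, let $d\widetilde A=dA-X\,dt$. The martingales $M$ and $\widetilde A$ are orthogonal. The error $\Delta=X-m$ satisfies
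$$d\Delta=-(K+\kappa)\Delta\,dt+dM-K\,d\widetilde A,\qquad \mathbb E\Delta^2=\frac{\sigma^2\lambda^{1+\alpha}+K^2\lambda}{2(K+\kappa)}=\lambda K. \tag{EC.3}$$

## EC.2. Technical Lemmas

### EC.2.1. Forecast Error

Let $\widehat X$ be the intensity of $A$ in its own filtration, that is, the conditional mean of $X$ given the earlier arrivals.

**Lemma EC.1.** *If $M$ is continuous or $\alpha<2/3$, then $\mathbb E(\widehat X-m)^2=o(\lambda K)$.*

*Proof.* By (EC.3) and orthogonality, it suffices to prove that $\mathbb E(X-\widehat X)^2\ge(1-o(1))\lambda K$. Fix $w>0$. For $0\le u\le w$ put
$$U(u)=\frac{X(u/K)-X(0)}{\sqrt{\lambda K}},\qquad V(u)=\frac{A(0,u/K]-X(0)u/K}{\sqrt{\lambda/K}}=\int_0^uU(x)\,dx+\frac{\widetilde A(0,u/K]}{\sqrt{\lambda/K}} .$$
The drift of $U$ is $O(K^{-1/2})$ in $L^1$. The martingale parts of $U$ and $V$ are orthogonal, and their predictable variations converge to $u$ in $L^1$. Their jumps tend to zero uniformly, by the hypothesis of the lemma.

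These statements also hold conditionally on $\mathscr F_0$, in probability. By the martingale functional central limit theorem (Jacod and Shiryaev 2003, Chapter VIII), the conditional law of $(U,V)$ converges in probability to that of $(W,\int_0^\cdot W+W')$. Here $W$ and $W'$ are independent Brownian motions.

For this Gaussian pair the filtering variance at time $u$ is $\tanh u$. Its mutual information is half the integrated filtering variance (Duncan 1970), which equals $\frac12\log\cosh w$. Mutual information is lower semicontinuous under weak convergence and does not increase under measurable maps. Therefore
$$\liminf_{\lambda\to\infty} I\big(X|_{[0,w/K]};\,A|_{(0,w/K]}\,\big|\,\mathscr F_0\big)\ge\tfrac12\log\cosh w .$$

For an upper bound, fix $\eta\in(0,1)$ and let $\widetilde X$ be $\widehat X$ clipped to $[(1-\eta)\lambda,2\lambda]$. Mutual information is at most the mean relative entropy of the law of $A$ given $X$ with respect to any reference law. Take as reference the point process with intensity $\widetilde X$. By the likelihood formula for point processes and stationarity, the information is at most
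$$\frac wK\,\mathbb E\,\ell(X,\widetilde X),\qquad \ell(x,y)=x\log(x/y)-x+y .$$

When $X$ lies in the clipping interval, use $\ell(x,y)\le(x-y)^2/(2\min\{x,y\})$ and $|X-\widetilde X|\le|X-\widehat X|$. The complementary event has probability smaller than every power of $\lambda$, by (EC.1). It contributes $o(1)$, because $\ell(x,y)\le(x-y)^2/y$. Hence
$$\liminf\frac{\mathbb E(X-\widehat X)^2}{\lambda K}\ge(1-\eta)\frac{\log\cosh w}{w}.$$
Let $w\to\infty$ and $\eta\to0$. ∎

Define the stationary, $\mathscr G_t$-adapted forecast error
$$\zeta(t)=Q_\infty(t)-Q_\infty(t-\tau)-Z(t-\tau).$$
Let $d_W$ denote the Wasserstein-1 distance.

**Lemma EC.2.** *We have $\mathbb E\zeta^2\le Cv^2$ and*
$$\mathbb E\,d_W\big(\mathrm{Law}(\zeta(t)\mid\mathscr G_{t-\tau}),\ \mathsf{Normal}(0,v^2)\big)=o(r).$$
*This holds for $r=v+\lambda^\alpha$, and also for $r=v$ under the hypotheses of Theorem 3(i).*

*Proof.* Take $t=\tau$. Let $P$ be the set of customers in the infinite-server system at time $0$. Let $N_P$ count those who leave it by time $\tau$, and put $p_i=F_\tau(-t_i)/\bar F(-t_i)$. Then $\zeta(\tau)=\zeta_1+\zeta_2+\zeta_3+\zeta_4$, where
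$$\begin{aligned}
\zeta_1&=\int_0^\tau\bar F(\tau-u)\,(dA(u)-\lambda\,du)-g(\tau)(m(0)-\lambda),\\
\zeta_2&=\sum_{i\in P}p_i-N_P,\qquad\qquad \zeta_3=\sum_{t_i\le0}F_\tau(-t_i)-\sum_{i\in P}p_i,\\
\zeta_4&=\sum_{0<t_i\le\tau}\big[\mathbb I\{t_i+S_i>\tau\}-\bar F(\tau-t_i)\big].
\end{aligned}$$
Solving the equations for $X$ and for $m$ gives two representations:
$$\zeta_1=\int_0^\tau\bar F(\tau-u)\,d\widetilde A(u)+g(\tau)\Delta(0)+\int_0^\tau g(\tau-u)\,dM(u), \tag{EC.4}$$
$$\zeta_1=\int_0^\tau\big[\bar F(\tau-u)+Kg(\tau-u)\big]\,(dA(u)-m(u)\,du). \tag{EC.5}$$
Here $g(x)\le x$, and $g(x)\sim x$ as $x\to0$. So (EC.4) gives $\mathbb E\zeta_1^2\le Cv^2$. The other three terms have second moments at most $\lambda\tau$. This proves the first claim, and also the second when $v=o(r)$. We may now assume $v\asymp r$, which forces $\lambda\tau\to\infty$.

*Service terms.* As $\tau\to0$, we have $F_\tau/\tau\to f$ in $L^1$. The ratio $F_\tau/\bar F$ is at most one and tends to zero wherever $\bar F>0$. Thus
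$$\mathbb E\zeta_3^2\le\mathbb E\sum_{i\in P}p_i^2=\lambda\int F_\tau^2/\bar F=o(\lambda\tau).$$
Also $\mathbb E\zeta_4^2\le\lambda\tau F(\tau)=o(\lambda\tau)$.

Given $\mathscr G_0$, the term $\zeta_2$ is a centered sum of independent Bernoulli variables, independent of $\zeta_1$. By the $L^1$ Berry–Esseen bound, it is within $O(1)$ in $d_W$ of a centered normal law with variance $\sum_Pp_i(1-p_i)$. The sum $\sum_Pp_i$ has mean $\lambda\int_0^\tau\bar F\sim\lambda\tau$ and variance at most $\lambda\tau+Cb^2\tau^2$. Hence that normal variance is $\lambda\tau+o(\lambda\tau)$ in $L^1$.

*Arrival term.* It remains to approximate $\zeta_1$ by $\mathsf{Normal}(0,v^2-\lambda\tau)$. For this term, conditioning on $\mathscr G_0$ is the same as conditioning on the past arrivals. We use the martingale central limit theorem conditionally, as in Lemma EC.1. Bounded second moments upgrade the convergence to $d_W$.

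Suppose first that $K\tau\to\infty$. Then $v^2\sim\sigma^2b^2\tau^3/3$, and the first two terms of (EC.4) are $o(v)$ in $L^2$. The third has predictable variation $v^2+o(v^2)$ in $L^1$. Its jumps are at most $C\tau\lambda^\alpha$. This is $o(v)$ when $v\ge c\lambda^\alpha$, and also when $\alpha<2/3$, since $v\ge c\tau\sqrt{\lambda K}$. If $M$ is continuous there are no jumps. The approximation thus holds given $\mathscr F_0$. By convexity of $d_W$, it holds given the past arrivals.

Suppose next that $K\tau$ is bounded. Then $v=O(\sqrt\lambda)$, so $v\ge c\lambda^\alpha$ implies $\alpha\le1/2$. Lemma EC.1 therefore applies for either choice of $r$. Replacing $m$ by $\widehat X$ in (EC.5) changes $\zeta_1$ by $o(\tau\sqrt{\lambda K})=o(v)$ in $L^1$. The result is a martingale in the arrival filtration, with bounded jumps. Since $\mathbb E|\widehat X-\lambda|=o(\lambda)$, its predictable variation equals
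$$\lambda\int_0^\tau(1+Kx)^2dx+o(v^2)=v^2-\lambda\tau+o(v^2)$$
in $L^1$. This completes the proof. ∎

### EC.2.2. Effect of Waiting

Let $\varpi(\delta)=\int_{\mathbb R}|f(u)-f(u-\delta)|\,du$, which tends to zero with $\delta$.

**Lemma EC.3.** *For every policy, $\mathbb ED(t)=\mathbb E(f*q)(t)$, and*
$$\mathbb E\exp\{\theta[D(t)-(1+\theta)(f*q)(t)]\}\le1\qquad(0<\theta\le1).$$
*Moreover, for all $\delta\ge0$,*
$$\mathsf{Av}_T|D-D(\cdot-\delta)|\le\varpi(\delta)\,\mathsf{Av}_Tq+2\sqrt{\mathsf{Av}_Tq}.$$

*Proof.* Condition on the arrival process and the randomization, and reveal the service times in order of arrival. The start time $s_i$ is determined before $S_i$ is revealed. Customer $i$ is counted in $D(t)$ with conditional probability
$$F(t-t_i)-F(t-s_i)=\int f(t-u)\,\mathbb I\{t_i\le u<s_i\}\,du .$$
These probabilities sum to $(f*q)(t)$. So $D(t)$ is a sum of indicators with this compensator. This gives the mean and the bound $\mathbb E(D-f*q)^2\le\mathbb E(f*q)$. It also gives the exponential bound, since $e^\theta-1\le\theta(1+\theta)$. The last claim follows from the triangle inequality, Young's inequality and Jensen's inequality. ∎

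### EC.2.3. Covering a Target by Shifts

Call a finite set *separated* if its points are at least $L$ apart. For a process $z$ and an interval $E$, define
$$G_E(z)=\sup\Big\{\sum_{x\in\mathcal S}z(x):\mathcal S\subset E\text{ separated}\Big\},\qquad \mathcal C(z)=\limsup_{k\to\infty}\frac1k\,\mathbb E\,G_{[0,kL)}(z),$$
where the empty set is allowed. The functional $G$ is subadditive in $z$ and in $E$. Iterating (3) gives $H(t)=G_{[0,t]}(y)$. Since $\int_0^Tn\le LH(T)$, the real-time rule satisfies
$$\limsup_{T\to\infty}\mathsf{Av}_Tn\le\mathcal C(y). \tag{EC.6}$$

Call $[jL,(j+1)L)$ *row* $j$. For a block $I$ of consecutive rows, put
$$W_I(z)=\max_{j\in I}|z(jL)|+\sup\sum_{j=i}^{i'}\big[z(jL+\theta_j)-z(jL)\big].$$
The supremum runs over $i\le i'$ in $I$ and $0\le\theta_i\le\dots\le\theta_{i'}\le L$.

**Lemma EC.4.** *Let $z$ be stationary, càdlàg and centered, and let $0<a\le R_1$. Suppose $\|W_I(z)\|_4\le a\sqrt{|I|}$ whenever $|I|\le(R_1/a)^2$. Then $\mathcal C(R_1+z)\le R_1+10a^2/R_1$.*

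*Proof.* Take $I=\{0,\dots,k-1\}$, and write $G_I$ for the functional on the union of its rows. A separated set with $k-d$ points can be written as $x_j=jL+\vartheta_j$ for $0\le j<k-d$, where
$$0\le\vartheta_0\le\vartheta_1\le\cdots<(d+1)L .$$
Move the points from $jL$ to $x_j$ in $d+1$ stages. At stage $l=0,\dots,d$, each point with $\vartheta_j>lL$ advances from $(j+l)L$ by $\min\{\vartheta_j-lL,L\}$. These points occupy consecutive rows of $I$, and their advances are nondecreasing. So each stage increases the sum of $z$ by at most the supremum in $W_I$. Accounting for the $d$ missing points gives
$$\sum_j\big(R_1+z(x_j)\big)\le\sum_{j\in I}\big(R_1+z(jL)\big)+W_I-d\,(R_1-W_I).$$

Call $I$ *good* if $W_I\le R_1$. For a good block, $G_I(R_1+z)$ exceeds $\sum_{j\in I}(R_1+z(jL))$ by at most $R_1$. For any single row, the excess is at most $2W_I$.

Let $k_0$ be the largest power of two not exceeding $(R_1/a)^2$. Start with a block of $k_0$ rows, and bisect bad blocks until each block is good or is a single row. A block of size $k$ is bad with probability at most $(k/k_0)^2$. The expected number of bad dyadic blocks is thus at most $2$, and the expected number of final blocks is at most $3$. Bad single rows contribute an expected excess of at most $2k_0a^4/R_1^3\le2R_1$.

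Hence $\mathbb EG_{[0,k_0L)}(R_1+z)\le k_0R_1+5R_1$. Subadditivity and stationarity finish the proof. ∎

**Lemma EC.5.** *With $r=v+\lambda^\alpha$,*
$$\mathcal C(Q_\infty+Z+\beta v+1)\le R+\beta v+C\lambda^\alpha+o(r).$$

*Proof.* Up to an additive constant, $Q_\infty(t)+Z(t)$ equals $\sum_i\chi(t-t_i,S_i)$, where
$$\chi(u,S)=\mathbb I\{u\ge0\}\big[\mathbb I\{u<S\}+g(\tau)Ke^{-(K+\kappa)u}-F_\tau(u)\big].$$
Let $\rho=\min\{K+\kappa,\tau^{-2},\lambda^{1-\alpha}\}$. Computing the conditional mean given $X$ yields $Q_\infty+Z=R+z_1+z_2+z_3$, with
$$\begin{aligned}
z_1&=\bar F(\cdot+\tau)*O_\kappa+g(\tau)(O_\kappa-O_\rho),\\
z_2&=Q_\infty+Z-\mathbb E[Q_\infty+Z\mid X],\\
z_3&=g(\tau)(O_\rho-O_{K+\kappa}).
\end{aligned}$$
Let $I=\{0,\dots,k-1\}$ with $k=O(\lambda)$.

*The term $z_1$.* This process is absolutely continuous, with
$$z_1'=\nu*O_\kappa+g(\tau)(\rho O_\rho-\kappa O_\kappa)$$
for a signed measure $\nu$ of total variation at most $2$. Since $\rho\le\lambda^{1-\alpha}$, (EC.1) gives $\|\tau\rho O_\rho(0)\|_4\le Cb\tau\sqrt\rho\le Cb$.

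For $\rho'\ge\kappa$, the sequence $O_{\rho'}(jL+\theta)$ is autoregressive. Its coefficient is at most $e^{-\kappa L}$, and its innovations are martingale differences. By the Burkholder–Davis–Gundy inequality, its largest absolute sum over consecutive $j\in I$ has $L^4$ norm at most $C\sqrt k\,\|O_{\rho'}(0)\|_4$. Now
$$\sum_j\big[z_1(jL+\theta_j)-z_1(jL)\big]=\int_0^L\sum_{j:\theta_j>\theta}z_1'(jL+\theta)\,d\theta,$$
and the inner sum runs over consecutive $j$. Minkowski's inequality and $\|z_1(0)\|_4\le Cb$ give $\|W_I(z_1)\|_4\le Cb\sqrt k$.

*The term $z_2$.* The function $\chi(\cdot,S)$ has total variation at most $\Lambda:=5+2K\tau$. Let $\bar\nu$ be its variation measure averaged over $S$, and put $X^*=\Lambda^{-1}\sup_{[0,kL]}\bar\nu*X$. Then $\|X^*\|_4\le C\lambda$.

Condition on $X$. Sum the increments of $z_2$ over disjoint subintervals of $[0,kL]$ of total length $h$. The result is a compensated Poisson sum with terms bounded by $\Lambda$ and variance at most $\Lambda^2X^*h$. By Bernstein's inequality, the maximum of $N$ such sums has conditional $L^4$ norm at most
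$$C\Lambda\big(\sqrt{X^*h\log 2N}+\log2N\big).$$

Round each $\theta_j$ down to a multiple of $L2^{-l}$, for $l=0,\dots,l_0$, where $2^{l_0}\asymp\sqrt{k\lambda}$. Set all roundings at level $-1$ to zero. There are at most $(k+1)^{2^l+2}$ rounded sequences at level $l$, because a monotone sequence is determined by its first index and its multiplicities. Passing from level $l-1$ to level $l$ involves intervals of total length at most $kL2^{-l}$. Level $l$ therefore contributes at most
$$C\Lambda\big(\sqrt{k\lambda\log\lambda}+2^l\log\lambda\big)$$
in $L^4$.

The remainder after level $l_0$ is at most $\Upsilon+\mathbb E[\Upsilon\mid X]$. Here $\Upsilon$ is the sum of the variations of the functions $\chi(\cdot-t_i,S_i)$ over the grid cells containing the points $jL+\theta_j$ with $\theta_j<L$. Its conditional mean is at most $\Lambda X^*kL2^{-l_0}$, and its centered version obeys the level-$l_0$ bound. Also $\|z_2(0)\|_4\le C\Lambda\sqrt\lambda$. Summing over levels gives
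$$\|W_I(z_2)\|_4\le C\Lambda\sqrt{k\lambda}\,\log^{3/2}\lambda .$$

Apply Lemma EC.4 with $R_1=R+\beta v+1$ and $a=C(b+\Lambda\sqrt\lambda\log^{3/2}\lambda)=o(\lambda)$. This gives
$$\mathcal C(R_1+z_1+z_2)\le R_1+C\lambda^\alpha+C\tau^2\lambda^\alpha\log^3\lambda .$$

*The term $z_3$.* It vanishes if $\rho=K+\kappa$. Otherwise apply (EC.1) on intervals of length $1/\rho$ and $1/(K+\kappa)$ to obtain
$$\mathcal C(z_3)\le\mathbb E\sup_{[0,L]}|z_3|\le C_p\tau\big(b\rho^{1/p-1/2}+\lambda^{\alpha+1/p}\big)\le C_p\big(b\tau^{2-2/p}+\tau\lambda^{\alpha+1/p}\big).$$

We have $r\ge cb\tau^{3/2}$ and $r\ge\lambda^\alpha$, and therefore $r\ge c\tau\lambda^{\alpha+(1-\alpha)/3}$. For large $p$, both $\mathcal C(z_3)$ and $\tau^2\lambda^\alpha\log^3\lambda$ are thus $o(r)$. Subadditivity completes the proof. ∎

## EC.3. Proof of Proposition 1

Each customer is counted in $D$ during a delayed copy of that customer's waiting interval. So $\int_0^TD\le\int_0^Tq$ on every path, for any order of service. Since $Q_\infty=B+q-D$,
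$$\limsup_{T\to\infty}\mathsf{Av}_T|Q_\infty-n|\le CJ .$$

Let $\omega=2\pi/L$, and let $T_0$ be a multiple of $L$. A sinusoid of frequency $\omega$ integrates to zero over every complete shift. Only shifts containing an endpoint of the window contribute, so
$$\Big|\int_0^{T_0}\cos(\omega t)\,n(x+t)\,dt\Big|\le L\,[n(x)+n(x+T_0)].$$
Take expectations, average over $x\ge0$, and use the stationarity of $Q_\infty$. This yields
$$\mathbb E\Big|\int_0^{T_0}\cos(\omega t)\,Q_\infty(t)\,dt\Big|\le2LR+CT_0J .$$

By Jensen's inequality given $X$, the left side is at least $\mathbb E|\Xi|$, where
$$\Xi=\int\phi\,dM,\qquad\phi(u)=\int_0^{T_0}\cos(\omega t)\,g(t-u)\,dt .$$
The function $g$ is integrable. Its Fourier transform satisfies
$$|\hat g(\omega)|^2=\frac{|1-\hat f(\omega)|^2}{\omega^2(\kappa^2+\omega^2)}>0,$$
because $F$ has a density. Hence $\|\phi\|_\infty\le C$ and $\|\phi\|_2^2\asymp T_0$ for large $T_0$. Therefore $\mathbb E\Xi^2\asymp b^2T_0$, and (EC.1) gives $\mathbb E\Xi^4\le Cb^4T_0^2$. By Hölder's inequality, $\mathbb E|\Xi|\ge cb\sqrt{T_0}$.

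Choose $T_0\asymp\lambda^{1-\alpha}$ large enough that $cb\sqrt{T_0}\ge3LR$. Then $J\ge LR/(CT_0)\ge c\lambda^\alpha$. ∎

## EC.4. Proof of Theorem 1

Let $\psi(x)=c_Wx^++c_Ix^-$, and let $\mathcal N$ be standard normal. The function $x\mapsto\mathbb E\psi(v\mathcal N-x)$ attains its minimum $\gamma v$ at $x=\beta v$.

### EC.4.1. Lower Bound

Fix a policy, and let $J_T$ be its average cost on $[0,T]$. The cost rate is at least $\psi(Q-n)$, and $\mathsf{Av}_Tq\le J_T/c_W$. Write
$$Q(t)-n(t)=\zeta(t)+\big[Q(t-\tau)+Z(t-\tau)-n(t)\big]+\big[D(t)-D(t-\tau)\big].$$
The first bracket is $\mathscr G_{t-\tau}$-measurable, and $\psi$ is Lipschitz. Lemmas EC.2 and EC.3 give
$$J_T\ge\gamma v-o(r)-C\big(\varpi(\tau)J_T+\sqrt{J_T}\big).$$
Hence $J_T\ge\gamma v-o(r)$, uniformly over policies and $T$. Proposition 1 gives $J^*\ge c\lambda^\alpha$, which absorbs the error $o(\lambda^\alpha)$. So $J^*\ge(1-o(1))\gamma v$ as well.

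### EC.4.2. Upper Bound

Under the real-time rule, $q>0$ implies $B\ge y$. Thus $(Q-y)^+=q+(B-y)^+$. Since $n\ge y$, the cost rate is at most
$$\psi(Q-y)+c_I(n-y).$$
Put $\bar q=v\,\mathbb E(\mathcal N-\beta)^+$. We proceed in four steps.

**(I) Cost of following the target.** By (2),
$$\big|Q(t)-y(t)-(\zeta(t)-\beta v)\big|\le1+|D(t)-D(t-\tau)| .$$
The average $\mathsf{Av}_Tq$ is finite, and $q\le(Q-y)^+$. Lemma EC.3 therefore gives
$$\mathsf{Av}_Tq\le Cv+1+\varpi(\tau)\mathsf{Av}_Tq+2\sqrt{\mathsf{Av}_Tq}.$$
So $\mathsf{Av}_Tq\le C(v+1)$, and uniformly in $T$,
$$\mathsf{Av}_T\big|Q-y-(\zeta-\beta v)\big|=o(r). \tag{EC.7}$$
By Lemma EC.2,
$$\mathsf{Av}_T\psi(Q-y)=\gamma v+o(r),\qquad\mathsf{Av}_T(Q-y)^+=\bar q+o(r).$$

**(II) Mean of the target.** We claim that
$$\liminf_{T\to\infty}\mathsf{Av}_Ty\ge R+\beta v+\bar q-o(r). \tag{EC.8}$$
We have $\mathbb EZ=0$, and Lemma EC.3 gives $\liminf_T\mathsf{Av}_TD\ge\liminf_T\mathsf{Av}_Tq$. So it suffices to show that $\limsup_T\mathsf{Av}_T(B-y)^+=o(r)$. If $v=o(r)$, this follows from Step (I).

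Assume then that $v\asymp r$. In this case $\lambda\tau\to\infty$, and (1) gives $v=o(\lambda\tau)$. Fix an integer $N$, and let $\delta=Nv/\lambda=o(\tau)$.

If no service starts in $(t-\delta,t]$, then $q(t)\ge A(t-\delta,t]$. By (EC.2) and Markov's inequality, this event has time-average probability at most $C/N+o(1)$. By (EC.7) and $\mathbb E\zeta^2\le Cv^2$, it contributes at most $Cv/\sqrt N+o(v)$ to the average of $(B-y)^+$.

Otherwise, let $u$ be the last service start in that interval. Then $B(t)\le B(u)\le y(u)$, so
$$(B(t)-y(t))^+\le\sup_{t-\delta\le u\le t}y(u)-y(t).$$
We bound the contributions of $Q$ and $Z$ to the right side.

For $Q$, divide the window into $N^2$ equal cells. Within a cell, $Q$ rises by at most the number of arrivals. By (EC.2), the largest such number has mean at most $v/N+o(v)$. Differences of $Q=Q_\infty+D$ between grid points are $o(v)$ on average, by (EC.2) and Lemma EC.3.

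For $Z$, note that $X-\lambda$ and $\Delta$ both have the form $O(t)=\int_{-\infty}^te^{-\rho'(t-u)}d\mathcal M(u)$, with a martingale $\mathcal M$ of variance rate at most $Cb^2$. Integration by parts gives
$$\sup_{u\le\delta}|O(u)-O(0)|\le\sqrt{\rho'\delta}\,|O(0)|+2\sup_{u\le\delta}|\mathcal M(u)-\mathcal M(0)|,$$
whose mean is at most $Cb\sqrt\delta$. So $g(\tau)m$ has mean oscillation $O(b\tau\sqrt\delta)=o(v)$. The last term of $Z(t)$ equals $\int A(t-x,\,t-(x-\tau)^+]\,dF(x)$, and its mean oscillation is $o(v)$ by (EC.2).

Letting $N\to\infty$ proves (EC.8).

**(III) Covering the effect of waiting.** We claim that
$$\mathcal C(D)\le\bar q+o(r). \tag{EC.9}$$
A separated set has at most one point in each row. It thus suffices to bound the average over rows of $\mathbb E\sup_{\text{row}}D$.

Divide a row into $\lceil\lambda\rceil$ equal cells. The process $D$ increases only at infinite-server departures. Their number in one cell has bounded moments of every order, so the largest of these numbers has mean $o(\lambda^\alpha)$. Apply the exponential bound of Lemma EC.3 at the grid points, with $\theta=1/\log\lambda$. This gives
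$$\mathbb E\sup_{\text{row}}D\le(1+\theta)\,\mathbb E\sup_{\text{row}}(f*q)+o(\lambda^\alpha).$$

Next let $\xi=(\zeta-\beta v)^+$. By Lemma EC.2, $\mathbb E[\xi(t)\mid\mathscr G_{t-\tau}]=\bar q+o(r)$ in $L^1$. The differences $\xi(t)-\mathbb E[\xi(t)\mid\mathscr G_{t-\tau}]$ have variance $O(v^2)$ and are uncorrelated at lags exceeding $\tau$. So for each fixed $h>0$,
$$\mathbb E\Big|\int_0^h\xi(t)\,dt-h\bar q\Big|=o(r).$$
Take $h=L/N$ and $E_i=[ih,(i+1)h)$. By (EC.7) and $q\le(Q-y)^+$, the variables
$$Y_i=\Big(\int_{E_i}q(t)\,dt-h\bar q\Big)^+$$
have expectations whose average over $i$ is $o(r)$.

Put $f_i(t)=\sup_{u\in E_i}f(t-u)$. Then
$$(f*q)(t)\le\bar q\,h\sum_if_i(t)+\sum_if_i(t)Y_i .$$
By Assumption 2, $h\sum_if_i(t)\le1+\eta_N$ uniformly in $t$, where $\eta_N\to0$. Also, for each $i$, the suprema of $f_i$ over the rows have a sum bounded by a constant. The average of $\mathbb E\sup_{\text{row}}(f*q)$ is therefore at most $(1+\eta_N)\bar q+o(r)$. Letting $N\to\infty$ proves (EC.9).

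**(IV) Conclusion.** We have
$$y(t)\le(Q_\infty+Z+\beta v+1)(t-\tau)+D(t-\tau).$$
The first process is stationary, and $D$ is nonnegative and vanishes at negative times. The time shift thus does not increase $\mathcal C$ for either one. By (EC.6), Lemma EC.5 and (EC.9),
$$\limsup_{T\to\infty}\mathsf{Av}_Tn\le R+\beta v+\bar q+C\lambda^\alpha+o(r).$$
Subtracting (EC.8) gives $\limsup_T\mathsf{Av}_T(n-y)\le C\lambda^\alpha+o(r)$. With Step (I), this yields $J^{\mathsf{RT}}\le\gamma v+C\lambda^\alpha+o(r)$. ∎

## EC.5. Proof of Theorem 2

**Part (i).** A delay-free policy without overtime has cost $c_I$ times its safety level. The lower bound is thus Proposition 1. When $\tau=0$, the real-time rule has $y=Q+1$ and is delay-free. The upper bound is thus Theorem 1.

**Part (ii).** Call the region below the graph of a nondecreasing function *monotone*. We use the following result of Shor (1986), Rhee and Talagrand (1988), and Leighton and Shor (1989).

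> For $N$ independent uniform points in a square, the expected supremum over monotone regions of the absolute difference between the number of points and its mean is $\Theta(\sqrt N\log^{3/4}N)$.

This is the discrepancy form of their up-right matching bound, to which it is equivalent by Hall's theorem and symmetrization. By the bounded-differences inequality, the $L^4$ norm has the same order. Poissonization changes the supremum by $O(\sqrt N)$ in $L^4$. The expected one-sided supremum also has the same order, since the complement of a monotone region becomes monotone after a half-turn.

Map a time $jL+\theta$ to the planar point $(j+U,\theta)$, with an independent uniform $U\in[0,1]$. This turns a Poisson process on $k$ rows into a homogeneous planar Poisson process.

*Upper bound.* Let $z=Q_\infty-R$. Arrivals and departures are each Poisson with rate $\lambda$. Every sum in the definition of $W_I(z)$ is a difference of their compensated counts over a difference of two monotone regions. Hence
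$$\|W_I(z)\|_4\le C\sqrt{|I|\lambda}\,\log^{3/4}\lambda\qquad\text{for }|I|=O(\lambda).$$
Lemma EC.4 and (EC.6), with $y=Q_\infty$, give $s^*\le C\log^{3/2}\lambda$.

*Lower bound.* Choose $\delta\in(0,L/2)$ such that $S\bmod L$ lies in $[\delta,L-\delta)$ with probability $p>0$. Mark the customers who have such a service time and arrive in a window $(jL,jL+\delta]$, $0\le j<k$. No marked customer departs inside a window.

For fixed $0\le\theta_0\le\dots\le\theta_{k-1}\le\delta$, consider
$$\sum_j\big[Q_\infty(jL+\theta_j)-Q_\infty(jL)\big].$$
The marked customers contribute their number below the staircase $(\theta_j)$. The unmarked customers are independent of them. Their contribution has mean $-p\lambda\sum_j\theta_j$, because the whole sum has mean zero.

Now choose the staircase as a function of the marked arrivals. Any monotone region in $[0,k]\times[0,\delta]$ lies below a staircase whose area is larger by at most $\delta$. The matching bound therefore gives
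$$\mathbb E\,G_{[0,kL)}(Q_\infty)\ge kR+c\sqrt{k\lambda}\log^{3/4}\lambda-C\lambda .$$

Concatenate such blocks with one empty row between them, so that the chosen points remain separated. A shift covers at most one point of a separated set. Any delay-free policy thus has $H(T)\ge G_{[0,T]}(Q_\infty)$. Also $\int_0^{T+L}n\ge LH(T)$. It follows that
$$s^*\ge\frac{c\sqrt{k\lambda}\log^{3/4}\lambda-C\lambda-R}{k+1}.$$
Take $k=\lceil C'\lambda/\log^{3/2}\lambda\rceil$ with $C'$ large. Then $s^*\ge c\log^{3/2}\lambda$. ∎

## EC.6. Proof of Theorem 3

**Part (i).** Take $r=v$. The bound $J_T\ge\gamma v-o(r)$ in Section EC.4.1 uses only Lemmas EC.2 and EC.3, and so does Step (I) of Section EC.4.2. Neither uses the shift constraint. The policy $n=y^+$ has cost rate at most $\psi(Q-y)$. These two bounds give the result.

**Part (ii).** The shot-noise intensity has expected total variation $2\kappa\lambda$ per unit time. Hence $\mathbb E|X(\tau)-X(0)|\le2\kappa\lambda\tau$, and the same bound holds for $f*X$. Conditioning on $X$ gives
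$$\mathbb E\big|Q_\infty(t)-2Q_\infty(t-\tau)+Q_\infty(t-2\tau)\big|\le C\big(\sqrt{\lambda\tau}+\lambda\tau^2\big)=O(\lambda^{1/3}).$$

Use the target $y(t)=2Q(t-\tau)-Q(t-2\tau)$, staff $n=y^+$, and admit a waiting customer whenever $B<y$. Then $q\le|Q-y|$, and the cost rate is at most $\psi(Q-y)$. By Lemma EC.3, the finite quantity $x_T=\mathsf{Av}_T|Q-y|$ satisfies
$$x_T\le C\lambda^{1/3}+2\varpi(\tau)x_T+4\sqrt{x_T}.$$
So $x_T=O(\lambda^{1/3})$ uniformly in $T$, and $J^\circ=O(\lambda^{1/3})$. Finally, (1) gives $v\asymp\lambda^{\alpha/2}$ when $\alpha>2/3$ and $\tau=\lambda^{-1/3}$. ∎
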